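\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Cost}{\mathcal{C}}

\title{Optimal Debiased Evidence Estimation\\ with Global Latent Variables from Mini-Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many data points must be read to estimate, without bias, the log evidence of a Bayesian model with global latent variables. This quantity is not a sum over the data, and mini-batch methods usually replace it by a lower bound. We construct an exactly unbiased multilevel estimator from draws of tempered posteriors. Let $N$ be the size of the data and $J$ the Kullback--Leibler divergence of the posterior from the prior. Under a second-moment condition on the log-likelihood, the log evidence per data point is estimated with variance $\varepsilon^2$ after reading $O(\varepsilon^{-2}(J+\log N)\log N)$ points on average. The model may be infinite-dimensional, singular, multimodal or misspecified. We also prove a matching lower bound: for bounded log-likelihoods and $\log N\le J\le N/128$, the optimal cost has order $\min\{N,\varepsilon^{-2}J\log(2+N\varepsilon^2/J)\}$. A similar upper bound holds for the gradient under a curvature condition. For well-specified models the cost can be made independent of $N$, and we identify the sharp threshold for this in terms of prior concentration.
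\end{abstract}

\section{INTRODUCTION}

The model evidence is the basic criterion for comparing Bayesian models and choosing their hyperparameters. For a large data set, one would like to estimate its logarithm from a small random mini-batch. An unbiased estimate is particularly useful, because its error then averages out over iterations, processors or groups of data.

When every latent variable is local to one data point, the log evidence is a sum over the data. For such models, \citet{ishikawa2021} used the multilevel Monte Carlo (MLMC) method \citep{heinrich1998,giles2008} to obtain unbiased mini-batch estimators with finite variance and finite expected cost. Many Bayesian models, however, also have a global latent variable, such as the coefficients of a regression, the weights of a neural network or a Gaussian process. Integrating it out couples all the data points. In that case \citet[Appendix D]{ishikawa2021} debias only the local integrals and treat the global variable variationally, so their objective is again a lower bound.

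This leaves two questions. Can the full log evidence be estimated without bias from mini-batches? If so, which property of the model determines the cost? We show that the answer to the first is yes under a second-moment condition, and that the worst-case cost is determined by the \emph{information gain}
\[ J=\KL(\text{posterior}\,\|\,\text{prior}). \]
Neither the dimension nor the shape of the posterior enters in any other way. For instance, a Lipschitz model on a $D$-dimensional ball has $J=O(D\log N)$. Reading $O(D\log^2N)$ points on average then gives an unbiased estimate of the log evidence per data point with unit variance.

Our levels are indexed by the size of the mini-batch. At each level we draw from several tempered posteriors of one mini-batch and score the draws on another. With $m$ points the squared error can be of order $J/m$, and using this bound at every level would give a cost of order $J\log^2N$. The main step of our analysis shows that the levels share a single budget $J$, so the worst case cannot occur at many of them. This reduces the cost to $(J+\log N)\log N$, and the algorithm does not need to know $J$.

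We then prove that for $J\ge\log N$ no unbiased estimator does better, even with adaptive access to the data and unlimited computation. We also treat the gradient of the evidence, and we show when a correctly specified model removes the dependence on $N$ altogether. All proofs are given in the appendices.

\section{BACKGROUND}

\subsection{Problem Settings}

Let $\theta$ be a global latent variable with prior $\pi$ on an arbitrary measurable space. Given $\theta$, the observations are independent with likelihood $p(x_n|\theta)$. Local latent variables, if any, are integrated out inside this likelihood. The data $x_{1:N}$, with $N\ge2$, are fixed and need not come from the model. Define the losses and their average by
\[ h_n(\theta)=-\log p(x_n|\theta),\qquad H(\theta)=\frac1N\sum_{n=1}^Nh_n(\theta). \]
Our target is the negative log evidence per data point,
\[ F=-\frac1N\log p(x_{1:N})=-\frac1N\log\int e^{-NH}\rd\pi . \]
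For a list $S$ of indices, $H_S$ denotes the average of $h_n$ over $S$. The tempered posteriors are the probability measures
\[ \mathrm{d}\pi_\beta\propto e^{-\beta H}\rd\pi,\qquad \mathrm{d}\pi_{\beta,S}\propto e^{-\beta H_S}\rd\pi . \]
We write $\nu f=\int f\rd\nu$. The posterior is $\pi_N$, and the information gain is
\begin{equation}\label{eq:J}
J=\KL(\pi_N\|\pi)=N(F-\pi_NH).
\end{equation}

An estimator is a randomized algorithm that knows the model and reads data points at indices of its choice. Its \emph{cost} $\Cost$ is the number of points it reads, including any preprocessing. Unless stated otherwise, expectations and variances refer only to the randomness of the algorithm.

\begin{assumption}\label{as:moment}
The losses are finite and nonnegative. There are known constants $b>0$ and $\sigma\ge\max\{1,b\}$ such that $\pi H\le b$ and, for every $\theta$,
\[ \Big(\frac1N\sum_{n=1}^Nh_n(\theta)^2\Big)^{1/2}\le\sigma\max\{1,H(\theta)/b\}. \]
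\end{assumption}

If the likelihood is bounded above, nonnegativity is obtained by adding a constant to the losses. This shifts $F$ by the same constant and does not change $J$. Losses in $[0,\sigma]$ with $\sigma\ge1$ satisfy the assumption with $b=\sigma$. Unbounded losses are allowed when their root mean square is controlled by their mean. Some such condition is needed, since otherwise one unread point could change $F$ by a constant.

\subsection{Mini-Batch Estimation of Model Evidence}

The obvious estimate of $F$ is the evidence of a random mini-batch $S$,
\begin{equation}\label{eq:naive}
f(S)=-\frac1{|S|}\log p(x_S).
\end{equation}
It is biased, and averaging over mini-batches does not reduce the bias. The variational alternative fixes a distribution $q$ of $\theta$ and uses
\[ qH_S+\frac1N\KL(q\|\pi),\qquad\text{whose mean is}\qquad F+\frac1N\KL(q\|\pi_N). \]
Up to sign and scale, this is the locally marginalized bound of \citet{ishikawa2021}. It is unbiased only if $q$ is already the posterior of the whole data set.

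\subsection{Related Methods}

For local latent variables, other unbiased estimators are studied by \citet{shi2021}, \citet{chopin2024} and \citet{deligiannidis2024}. If these are applied to a global variable, each importance weight involves all $N$ points.

The closest work to ours is \citet{strathmann2015}, who debias posterior expectations along subsets of geometrically growing size. We use their idea of a hierarchy in the amount of data. Their variance analysis assumes a convergence rate for the partial posteriors and gives no lower bound. \citet{blanchet2019} similarly debias the optimal value of a regular stochastic convex program.

Existing mini-batch methods for the evidence itself use control variates computed from the full data \citep{gunawan2020}, approximate stochastic gradient dynamics \citep{cameron2019}, or lower bounds \citep{immer2023}. \citet{zhang2021} show that a natural mini-batch version of differentiable annealed importance sampling is inconsistent. \citet{jain2018} give biased approximations of the free energy of dense graphical models from random subgraphs. We know of no earlier result that determines the cost of unbiased evidence estimation over a general class of models.

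Several of our tools are known. We use the randomized MLMC estimator of \citet{rhee2015} and thermodynamic integration \citep{gelman1998}. The bound for a single tempered posterior follows the localization method of PAC-Bayesian theory \citep{zhang2006,catoni2007}. Choosing the temperature from the data under misspecification was advocated by \citet{grunwald2012}. Proposition~\ref{prop:budget} has a Bayesian analogue in \citet{russo2016}, where an entropy bounds a sum of squared expected regrets. Our bound holds for each fixed data set.

\section{PROPOSED ALGORITHM}

Let $L$ be the least integer with $4^L\ge N$. We construct estimates $Y_0,\dots,Y_L$ of $F$ such that $Y_\ell$ reads at most $2\cdot4^\ell$ points and $Y_L$ is unbiased. They are defined in Algorithm~\ref{algo:level}.

\begin{algorithm}
\caption{The estimate $Y_\ell$ of $F$}\label{algo:level}
\begin{algorithmic}[1]
\IF{$\ell<L$}
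\STATE draw independent lists $S,S'$, each of $4^\ell$ i.i.d.\ uniform indices from $\{1,\dots,N\}$
\FOR{$j=\ell,\dots,2\ell$}
\STATE set $\beta_j=2^j/\sigma$ and draw $\theta_j\sim\pi_{2\beta_j,S}$
\STATE $y_j\leftarrow H_{S'}(\theta_j)+3\sigma\,2^j/4^\ell$
\ENDFOR
\STATE $Y_\ell\leftarrow\min\{b,y_\ell,\dots,y_{2\ell}\}$
\ELSE
\STATE draw $\beta$ uniformly from $(0,N)$ and draw $\theta\sim\pi_\beta$
\STATE $Y_L\leftarrow H(\theta)$
\ENDIF
\end{algorithmic}
\end{algorithm}

Fix a base batch size $M=4^{\ell_0}\le N$, and let $K=L-\ell_0+1$ be the number of levels in use. Then $K\le2+\log_4(N/M)$. Our estimator is
\begin{equation}\label{eq:mlmc}
\hat F=Y_{\ell_0}+\sum_{\ell=\ell_0+1}^{L}\frac{I_\ell}{\omega_\ell}\,(Y_\ell-Y'_{\ell-1}),\qquad \omega_\ell=\frac{M}{4^\ell}.
\end{equation}
Here $I_\ell\sim\text{Bernoulli}(\omega_\ell)$, $Y'_\ell$ is a copy of $Y_\ell$, and all these variables are independent. A correction term is computed only when $I_\ell=1$. In particular, the top level is visited with probability at most $M/N$.

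The reason for trying several temperatures can be seen from the function
\[ \Lambda(\beta)=-\log\int e^{-\beta(H-F)}\rd\pi . \]
It is concave, vanishes at $0$ and $N$, and never exceeds $J$. Roughly, a draw from $\pi_{2\beta,S}$ with $|S|=m$ satisfies
\[ H(\theta)-F\lesssim\frac{\Lambda(2\beta)-\Lambda(\beta)+1}{\beta}+\frac{\sigma^2\beta}{m}. \]
The first term is the price of tempering and the second is the price of overfitting. The held-out batch $S'$ finds a temperature that balances them. A level is therefore inaccurate only if $\Lambda$ increases substantially at the temperatures it uses. Since the total increase of $\Lambda$ is at most $J$, few levels can be inaccurate.

We now turn to the gradient with respect to a hyperparameter $\eta$ of the likelihood or of the prior density. When differentiation under the integral is permitted,
\[ \nabla_\eta F=\pi_NG,\qquad G=\frac1N\sum_{n=1}^Ng_n,\qquad g_n=\nabla_\eta h_n-\frac1N\nabla_\eta\log\pi . \]
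We estimate $\pi_NG$ for arbitrary vector-valued functions $g_n$. Let $G_{S'}$ be the average of $g_n$ over $S'$, and let $A$ be the constant in Assumption~\ref{as:curv} below. With $S,S'$ as before, put
\begin{equation}\label{eq:grad}
Y_\ell=G_{S'}(\theta),\ \ \theta\sim\pi_{4^\ell/(2A),S}\quad(\ell<L),\qquad Y_L=G(\theta),\ \ \theta\sim\pi_N .
\end{equation}
We write $\hat G$ for the estimator \eqref{eq:mlmc} built from these levels.

\section{THEORETICAL RESULTS}

We first record the standard cost and variance calculation for \eqref{eq:mlmc}. For vectors, the variance means the trace of the covariance.

\begin{lemma}\label{lem:mlmc}
Fix any constant $y$ and put $e_\ell^2=\EE|Y_\ell-y|^2$. The estimator \eqref{eq:mlmc} has mean $\EE Y_L$, expected cost at most $3MK$, and variance at most $10M^{-1}\sum_{\ell=\ell_0}^L4^\ell e_\ell^2$.
\end{lemma}

The usual MLMC analysis bounds each $e_\ell$ separately. We bound their weighted sum directly. In this section $C$ denotes an absolute constant.

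\begin{proposition}\label{prop:budget}
Under Assumption~\ref{as:moment}, Algorithm~\ref{algo:level} satisfies $\EE Y_L=F$ and
\[ \sum_{\ell=\ell_0}^{L}4^\ell\,\EE(Y_\ell-F)^2\le C\sigma^2(J+K). \]
\end{proposition}

Together, these two statements give the main upper bound.

\begin{theorem}\label{thm:upper}
For every model and data set satisfying Assumption~\ref{as:moment},
\[ \EE\hat F=F,\qquad \EE\,\Cost\le3MK,\qquad \VV[\hat F]\le\frac{C\sigma^2(J+K)}{M}. \]
In particular, the product of variance and expected cost is $O(\sigma^2(J+\log N)\log N)$.
\end{theorem}

To state optimality, consider all models whose losses lie in $[0,1]$ after a constant shift. Let $C^*(N,J,\varepsilon)$ be the infimum of the numbers $c$ with the following property. Every such model has an estimator that is unbiased for $F$, has variance at most $\varepsilon^2$ and has expected cost at most $c$, on every data set of size $N$ with information gain at most $J$.

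\begin{theorem}\label{thm:optimal}
For $\log N\le J\le N/128$ and $0<\varepsilon\le1$,
\[ C^*(N,J,\varepsilon)\asymp\min\Big\{N,\ \frac{J}{\varepsilon^2}\log\Big(2+\frac{N\varepsilon^2}{J}\Big)\Big\}, \]
where the implied constants are absolute.
\end{theorem}

The proof of Proposition~\ref{prop:budget} shows that a single biased level attains mean squared error $\varepsilon^2$ at cost $O(J/\varepsilon^2)$ in this class. The logarithm in Theorem~\ref{thm:optimal} is therefore an unavoidable price of removing the bias. For local latent variables, by contrast, \citet{ishikawa2021} remove the bias without any loss in the order of the cost.

\begin{remark}[Computation]
The cost counts data points and does not count the work of drawing from a tempered posterior. The expected total size of the batches passed to the sampler is $O(MK\log N)$. Below the top level the draws need not be exact. If $Y_\ell$ and $Y'_\ell$ use the same approximate sampler, unbiasedness is unaffected. If the total variation errors at level $\ell$ sum to at most $4^{-\ell}$, the variance bound also persists, because $Y_\ell,F\in[0,b]$. The top level may be replaced by any unbiased full-data estimator of $F$ with variance $O(\sigma^2(J+1)/N)$.
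\end{remark}

The gradient requires a further condition. It says that values of $\theta$ which fit the data almost optimally have similar losses and similar gradients.

\begin{assumption}\label{as:curv}
The function $H$ has a minimizer $\theta_*$. Put $R=H-H(\theta_*)$ and $J_*=N(F-H(\theta_*))$. There is a known $A\ge1$ such that, for all $\theta$, we have $0\le h_n(\theta)\le A$ for all $n$, $N^{-1}\sum_n|g_n(\theta)|^2\le A$, and
\[ \max\Big\{\frac1N\sum_{n=1}^N(h_n(\theta)-h_n(\theta_*))^2,\ |G(\theta)-G(\theta_*)|^2\Big\}\le A\Big(R(\theta)+\frac{J_*}N\Big). \]
\end{assumption}

The number $J_*$ is the log ratio of the maximized likelihood to the evidence. By \eqref{eq:J}, $J_*\ge J$.

\begin{theorem}\label{thm:grad}
Under Assumption~\ref{as:curv},
\[ \EE\hat G=\pi_NG,\qquad \EE\,\Cost\le3MK,\qquad\VV[\hat G]\le\frac{CA^2(J_*+K)}{M}. \]
On the other hand, there is a model with two values of $\theta$, bounded losses and bounded gradients for which, for even $N$, every unbiased estimator of $\nabla_\eta F$ with variance at most $1$ has worst-case expected cost $\Omega(N)$.
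\end{theorem}

The hard instances for Theorem~\ref{thm:optimal} are misspecified. Our last result concerns data that are i.i.d.\ from a density $p_0$ which the model can approximate. Let $\sigma_0^2$ be the variance of $\log p_0(x)$ under $p_0$. Let $\mathcal B(v)$ be the set of $\theta$ for which $\log(p_0(x)/p(x|\theta))$ has first and second moments at most $v$ under $p_0$. Define
\[ r(m)=1+\inf_{v>0}\{mv-\log\pi(\mathcal B(v))\}. \]
This is the usual measure of prior concentration \citep{barron1998,ghosal2000}. The associated posterior contraction rate is $\sqrt{r(m)/m}$.

\begin{theorem}\label{thm:well}
In both parts, the variance is that of the algorithm, averaged over the data.
\begin{enumerate}
\item[(a)] Suppose that $\sigma_0<\infty$ and $r(m)\le am^\gamma$ for all $m\ge1$, where $0\le\gamma<1/2$. For every integer $M\le N$ there is an unbiased estimator of $F$, built from the mini-batch evidences \eqref{eq:naive}, with
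\[ \text{expected cost}\le M(1+C'M^{\gamma-1/2}),\qquad \text{variance}\le\frac{\sigma_0^2+C'M^{\gamma-1/2}}{M}. \]
The constant $C'$ depends only on $a$, $\gamma$ and $\sigma_0$.
\item[(b)] For every $\gamma\in[1/2,1)$ there are a model and a constant $a$ such that each $p_0=p(\cdot|\theta)$ satisfies $\sigma_0\le1$ and $r(m)\le am^\gamma$, and the following holds. Any unbiased estimator with variance at most $1$ under each of these $p_0$ has, under one of them, expected cost $\Omega(\log N)$ if $\gamma=1/2$ and $\Omega(N^{2\gamma-1})$ if $\gamma>1/2$.
\end{enumerate}
\end{theorem}

In part (a), the bound on variance times cost tends to $\sigma_0^2$ as $M\to\infty$, uniformly in $N$. This is the efficiency of an ordinary mini-batch average of $\log p_0$ with $p_0$ known, so integrating out $\theta$ asymptotically requires no extra data. Part (b) shows that the exponent $1/2$, which corresponds to the contraction rate $m^{-1/4}$, is sharp.

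\section{EXAMPLES}

\subsection{Parametric Models}
Let $\pi$ be uniform on the unit ball $\Theta\subset\mathbb R^D$, and let $H$ be $\lambda$-Lipschitz with minimizer $\theta_*$. The set $\theta_*+(\Theta-\theta_*)/N$ has prior mass $N^{-D}$, and $H\le H(\theta_*)+2\lambda/N$ on it. Hence $J\le J_*\le D\log N+2\lambda$. Under Assumption~\ref{as:moment} with fixed $\sigma$ and $\lambda$, Theorem~\ref{thm:upper} gives variance $\varepsilon^2\le1$ at cost $O(\varepsilon^{-2}D\log^2N)$. No identifiability is needed, so this includes mixtures and neural networks on such parameter sets. If the data are i.i.d.\ and $\pi(\mathcal B(v))$ is at least a power of $v$ for small $v$, then $r(m)=O(1+\log m)$, which meets the growth condition of Theorem~\ref{thm:well}(a).

\subsection{Regression over a Convex Class}
Let $x_n=(u_n,y_n)$, let $\theta$ range over a convex class of functions, and let $h_n(\theta)=\phi_\eta(\theta(u_n),y_n)$. Suppose that $\phi_\eta$ and $\nabla_\eta\phi_\eta$ are bounded and Lipschitz in the first argument, and that $\phi_\eta$ is strongly convex in it. Suppose also that $\pi$ does not depend on $\eta$ and that $H$ attains its minimum. Strong convexity bounds $N^{-1}\sum_n(\theta(u_n)-\theta_*(u_n))^2$ by a multiple of $R(\theta)$. Assumption~\ref{as:curv} therefore holds for every data set, with $A$ depending only on $\phi_\eta$. Bayesian logistic regression with bounded logits is one instance.

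\subsection{Random Effect Models with Large Groups}
Consider many groups, each with $T\ge2$ observations and its own latent variable. The estimator of \citet{ishikawa2021} reads all $T$ observations of each sampled group. Instead, sample a group uniformly and apply \eqref{eq:mlmc} to it with $M=1$. If Assumption~\ref{as:moment} holds in every group with common constants, averaging such estimates gives the log evidence per observation without bias and with variance $\varepsilon^2$ at cost $O(\sigma^2\varepsilon^{-2}(\bar J+\log T)\log T)$. Here $\bar J$ is the \emph{average} information gain over the groups. The average suffices because our variance bound is linear in $J$ and the algorithm does not use $J$.

\section{CONCLUSIONS}

We have shown that the log evidence of a model with global latent variables can be estimated without bias from mini-batches, and we have determined the optimal number of data points in terms of the information gain. For well-specified models whose prior concentrates fast enough, this number does not depend on the size of the data.

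These results concern access to the data, and accuracy is measured per data point. The running time depends on the available posterior sampler. We have not optimized the constants or run numerical experiments. The exact order of the cost for $J<\log N$, and for the gradient under Assumption~\ref{as:curv}, is not determined here.

\appendix

\section{Standard Tools}

Throughout, $\|X\|=(\EE X^2)^{1/2}$ and $x_+=\max\{x,0\}$. We repeatedly use the inequality $x_+^2\le e^x$.

\begin{proof}[Proof of Lemma~\ref{lem:mlmc}]
The means telescope. The main term costs at most $2M$, and each correction has expected cost at most $\omega_\ell(2\cdot4^\ell+2\cdot4^{\ell-1})\le3M$. By independence, the variance is at most
\[ e_{\ell_0}^2+\sum_{\ell=\ell_0+1}^L\frac{4^\ell}{M}\,(2e_\ell^2+2e_{\ell-1}^2)\le\frac{10}M\sum_{\ell=\ell_0}^L4^\ell e_\ell^2. \qedhere \]
\end{proof}

For the lower bounds, let $d^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$ be the squared Hellinger distance. It is at most $\KL(P\|P')$ and at most twice the total variation distance. Inequalities of the following type are classical; see \citet{derumigny2023}.

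\begin{lemma}\label{lem:hell}
If a statistic $T$ has variance at most $v$ under both $P$ and $P'$, and its two means differ by at least $\Delta>0$, then $d^2(P,P')\ge\Delta^2/(4v+\Delta^2)$.
\end{lemma}

\begin{proof}
The bound increases with $\Delta$, so we may let $\Delta$ be the exact difference. Let $\mu$ be the midpoint of the two means. The Cauchy--Schwarz inequality gives
\[ \Delta^2=\Big(\int(T-\mu)(\mathrm dP-\mathrm dP')\Big)^2\le d^2(P,P')\int(T-\mu)^2\,2(\mathrm dP+\mathrm dP')\le d^2(P,P')(4v+\Delta^2).\qedhere \]
\end{proof}

We apply this lemma to the \emph{transcript} of an estimator, which consists of its random seed and the values it reads, in order. We may assume that no index is read twice. If the data follow a mixture of i.i.d.\ laws, then the values read form an initial segment of a sequence with the same mixture law, however the indices are chosen.

\section{Proofs of Theorems 1 and 2}

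Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:mlmc} with $y=F$ and Proposition~\ref{prop:budget}, which we now prove.

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
\emph{Step 1: the function $\Lambda$.}
By Jensen's inequality, $0\le F\le\pi H\le b$. The function $\Lambda$ is continuous on $[0,\infty)$ and satisfies $\Lambda(0)=\Lambda(N)=0$. For $\beta>0$,
\[ \Lambda'(\beta)=\pi_\beta H-F,\qquad\Lambda''(\beta)=-\VV_{\pi_\beta}[H]. \]
Thus $\Lambda$ is concave and $0\le\pi_\beta H\le\pi H\le b$. The Gibbs variational inequality states that $\Lambda(\beta)\le\beta\,\nu(H-F)+\KL(\nu\|\pi)$ for every probability measure $\nu$. Taking $\nu=\pi$ and $\nu=\pi_N$, and noting from \eqref{eq:J} that $\pi_NH\le F$, we get
\begin{equation}\label{eq:Lambda}
\Lambda(\beta)\le\beta(b-F),\qquad\Lambda(\beta)\le J.
\end{equation}
For $j\ge0$, put $\beta_j=2^j/\sigma$ and $D_j=(\Lambda(2\beta_j)-\Lambda(\beta_j))_+$. By concavity,
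\begin{equation}\label{eq:budget}
\sum_{j\ge0}D_j\le\int_0^\infty\Lambda'(\beta)_+\rd\beta=\max\Lambda\le J.
\end{equation}

\emph{Step 2: the top level.}
We have $\EE Y_L=F+N^{-1}\int_0^N\Lambda'\rd\beta=F$. Moreover $|\Lambda'|\le b$, $\int_0^N|\Lambda'|\rd\beta=2\max\Lambda\le2J$, and $-\int_0^N\Lambda''\rd\beta=\pi H-\pi_NH\le b$. Since $4^L<4N$ and $b\le\sigma^2$,
\begin{equation}\label{eq:top}
4^L\,\EE(Y_L-F)^2=\frac{4^L}N\int_0^N(\Lambda'^2-\Lambda'')\rd\beta\le4\sigma^2(2J+1).
\end{equation}

\emph{Step 3: three estimates for a lower level.}
Fix $\ell<L$. Put $m=4^\ell<N$, $\tau=\sigma2^{-\ell}$ and $\tilde H=\min\{H,b\}$.

For fixed $\theta$, the numbers $h_n(\theta)\min\{1,b/H(\theta)\}$ lie in $[0,h_n(\theta)]$. Their mean is $\tilde H(\theta)$ and their mean square is at most $\sigma^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that
\begin{equation}\label{eq:mgf}
\EE e^{-sH_S(\theta)}\le\exp\big(-s\tilde H(\theta)+s^2\tau^2/2\big)\qquad(s\ge0).
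\end{equation}
Next, the first bound in \eqref{eq:Lambda} gives
\begin{equation}\label{eq:clip}
\int e^{-\beta(\tilde H-F)}\rd\pi\le e^{-\Lambda(\beta)}+e^{-\beta(b-F)}\le2e^{-\Lambda(\beta)}.
\end{equation}
Finally, by Minkowski's inequality, the root mean square of $\pi_\beta h_n$ over $n$ is at most $\sigma(1+\pi_\beta H/b)\le2\sigma$. Hence
\begin{equation}\label{eq:linear}
\|\pi_\beta(H_S-H)\|\le2\tau\qquad(\beta\ge0).
\end{equation}
Below we write $j=\ell+k$ with $0\le k\le\ell$. Then $\beta_j=2^k/\tau$, and the penalty in Algorithm~\ref{algo:level} equals $3\cdot2^k\tau$.

\emph{Step 4: upward errors.}
Fix $k$ and write $\beta=\beta_j$. Define
\[ Z=\int e^{-2\beta(H_S-F)}\rd\pi,\qquad V=\log Z+\beta(\tilde H(\theta_j)-F)-2\beta^2\tau^2+\Lambda(\beta). \]
Given $S$, the draw $\theta_j$ has density $e^{-2\beta(H_S-F)}/Z$ with respect to $\pi$. By \eqref{eq:mgf} and \eqref{eq:clip},
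\[ \EE\big[Ze^{\beta(\tilde H(\theta_j)-F)}\big]=\int e^{\beta(\tilde H-F)}\,\EE e^{-2\beta(H_S-F)}\rd\pi\le2e^{2\beta^2\tau^2-\Lambda(\beta)}. \]
Therefore $\EE e^V\le2$ and $\|V_+\|\le\sqrt2$. Jensen's inequality under $\pi_{2\beta}$ gives $\log Z\ge-\Lambda(2\beta)-2\beta\,\pi_{2\beta}(H_S-H)$. Substituting this into the definition of $V$, we obtain
\[ \tilde H(\theta_j)-F\le\frac{V+D_j}{\beta}+2\beta\tau^2+2\pi_{2\beta}(H_S-H). \]
Considering the cases $H(\theta_j)>b$ and $H(\theta_j)\le b$ separately, we also have
\[ Y_\ell\le\tilde H(\theta_j)+3\cdot2^k\tau+|H_{S'}(\theta_j)-H(\theta_j)|\,\mathbf 1\{H(\theta_j)\le b\}. \]
The last term has norm at most $\tau$, because $S'$ is independent of $\theta_j$. Using \eqref{eq:linear}, we conclude that if $D_{\ell+k}\le4^k$, then
\begin{equation}\label{eq:up}
\|(Y_\ell-F)_+\|\le\big(\sqrt2+2^k+2\cdot2^k+4+3\cdot2^k+1\big)\tau\le13\cdot2^k\tau .
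\end{equation}

\emph{Step 5: downward errors.}
Here all temperatures must be controlled at once. Since $H_S\ge0$, Jensen's inequality shows that the density of $\pi_{2\beta_j,S}$ with respect to $\pi$ is at most $e^{2\beta_j\pi H_S}$. By \eqref{eq:clip} at $\beta=N$,
\[ \EE\exp\big(N(F-\tilde H(\theta_j))-2\beta_j\pi H_S\big)\le2. \]
Put
\[ W_k=\tau^{-1}\big(F-H_{S'}(\theta_j)-2\beta_j\pi H_S/N\big). \]
Integrate first over $S'$, using \eqref{eq:mgf} with $s=1/\tau$. Then apply Jensen's inequality with the exponent $1/(N\tau)\le1$. This gives $\EE e^{W_k}\le2e^{1/2}$. Hence $W=\max_k(W_k-2^k)$ satisfies
\[ \EE e^W\le2e^{1/2}\sum_{k\ge0}e^{-2^k}\le2. \]
Now $2\beta_j/N\le2$, and $2\beta_j\pi H/N\le2\beta_j\sigma^2/m=2\cdot2^k\tau$. Thus, for every $j$,
\[ F-y_j=\tau W_k+2\beta_j\pi H_S/N-3\cdot2^k\tau\le\tau W+2|\pi(H_S-H)|. \]
Since also $F\le b$, the bound \eqref{eq:linear} at $\beta=0$ yields
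\begin{equation}\label{eq:down}
\|(F-Y_\ell)_+\|\le(\sqrt2+4)\tau\le6\tau .
\end{equation}

\emph{Step 6: summing over the levels.}
Let $k_\ell$ be the least integer $k\ge0$ with $D_{\ell+k}\le4^k$. It exists by \eqref{eq:budget}, and $4^{k_\ell}\le1+4J$. We claim that
\begin{equation}\label{eq:level}
4^\ell\,\EE(Y_\ell-F)^2\le205\,\sigma^24^{k_\ell}.
\end{equation}
If $k_\ell\le\ell$, this follows from \eqref{eq:up} and \eqref{eq:down}. If $k_\ell>\ell$, it follows from $|Y_\ell-F|\le b\le\sigma$.

Assign each level with $k_\ell\ge1$ to the index $j=\ell+k_\ell-1$. By the minimality of $k_\ell$, we have $4^{k_\ell}<4D_j$. Levels assigned to the same $j$ have distinct values of $k_\ell$, so their terms $4^{k_\ell}$ sum to at most $\frac{16}3D_j$. By \eqref{eq:budget},
\[ \sum_{\ell=\ell_0}^{L-1}4^{k_\ell}\le K+\frac{16}{3}J. \]
Combining this with \eqref{eq:level} and \eqref{eq:top} completes the proof.
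\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The hypotheses imply $J\ge1$.

\emph{Upper bound.} Take $\sigma=b=1$ and note that $K=O(J)$. Let $M$ be the least power of four that is at least $C_1J/\varepsilon^2$, where $C_1$ is a large absolute constant. If $M\le N$, Theorem~\ref{thm:upper} gives the claim. Otherwise $N=O(J/\varepsilon^2)$, and we read all the data and return $F$.

\emph{Lower bound.} We may assume that $N\varepsilon^2\ge128J$. Indeed, at equality the claimed bound has order $N$, and $C^*$ can only increase as $\varepsilon$ decreases.

\emph{Step 1: the model.} Let $D=\lfloor J/\log2\rfloor$, $Q=2^D$ and $J_0=\log Q$. Then $J/2\le J_0\le J$ and $Q\ge N/2$. The prior is uniform on $\mathbb F_2^D$, so every data set has information gain at most $J$. A data point is a pair $x=(u,y)\in\mathbb F_2^D\times\{\pm1\}$, and
\[ p(x|\theta)\propto e^{s_\theta(x)/2},\qquad s_\theta(x)=y(-1)^{\theta\cdot u}. \]
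After a constant shift, the loss is $(1-s_\theta)/2\in\{0,1\}$. Under the uniform law of $x$, the functions $s_\theta$ are centered and orthonormal. Put
\[ \Phi=1-2F=\frac2N\log\Big(\frac1Q\sum_\theta\exp\Big(\frac12\sum_ns_\theta(x_n)\Big)\Big). \]
It satisfies
\begin{equation}\label{eq:max}
0\le\max_\theta\frac1N\sum_ns_\theta(x_n)-\Phi\le\frac{2J_0}N.
\end{equation}
An unbiased estimator of $F$ with variance at most $\varepsilon^2$ gives an unbiased estimator $T$ of $\Phi$ with variance at most $4\varepsilon^2$.

\emph{Step 2: the transcripts must differ.} Under $\PP_0$, let the data be i.i.d.\ uniform. Under $\PP_\delta$, draw $\vartheta$ uniformly from $\mathbb F_2^D$, and then draw the data i.i.d.\ with density $1+\delta s_\vartheta$ relative to the uniform law. We consider
\begin{equation}\label{eq:range}
4\sqrt{J_0/N}\le\delta\le\varepsilon/2.
\end{equation}
By \eqref{eq:max} and the maximal inequality for sub-Gaussian variables, $\EE_0\Phi\le\sqrt{2J_0/N}$. Also by \eqref{eq:max}, $\EE_\delta\Phi\ge\delta-2J_0/N$. Since $J_0/N\le1/128$, the two means differ by at least $\delta/2$.

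Changing one data point changes $\Phi$ by at most $2/N$. By the Efron--Stein inequality, $\Phi$ has variance at most $1/N$ under any i.i.d.\ law. By symmetry its mean does not depend on $\vartheta$, so the same bound holds under $\PP_\delta$. Thus $T$ has total variance at most $4\varepsilon^2+1/N\le5\varepsilon^2$ under both laws. By Lemma~\ref{lem:hell}, the Hellinger distance $d$ between the two laws of the transcript satisfies
\begin{equation}\label{eq:far}
d^2\ge\frac{\delta^2}{81\varepsilon^2}.
\end{equation}

\emph{Step 3: short transcripts barely differ.} Put $t=J_0/(384\delta^2)$. By \eqref{eq:range}, $t\le N/6144\le Q/3072$. Let $d_t$ be the Hellinger distance between the transcripts truncated after $\lfloor t\rfloor$ values.

Let $U_i(\theta)$ be the sum of $s_\theta$ over the first $i$ values of the sequence being read. Under $\PP_\delta$, the conditional law of $\vartheta$ given these values is $w_i(\theta)\propto e^{\lambda U_i(\theta)}$, where $\lambda=\operatorname{artanh}\delta\le2\delta$. The next value has conditional density $1+\delta\sum_\theta w_i(\theta)s_\theta$. Use the chain rule for the KL divergence, the bound $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, and orthonormality. They give
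\[ d_t^2\le\delta^2\sum_{0\le i<\lfloor t\rfloor}\EE_0\Big[\mathbf 1\{\Cost>i\}\sum_\theta w_i(\theta)^2\Big]. \]
If $\max_\theta|U_i(\theta)|\le J_0/(8\delta)$, then $\sum_\theta w_i(\theta)^2\le\max_\theta w_i(\theta)\le e^{J_0/2}/Q=Q^{-1/2}$. For $i\le t$, Hoeffding's inequality shows that this condition fails with $\PP_0$-probability at most $2Q\exp(-J_0^2/(128\delta^2t))=2Q^{-2}$. Writing $\kappa=\EE_0\Cost$, we obtain
\begin{equation}\label{eq:near}
d_t^2\le\delta^2\big(\kappa Q^{-1/2}+2tQ^{-2}\big)\le\delta^2\Big(\kappa Q^{-1/2}+\frac1{1536\,\varepsilon^2}\Big).
\end{equation}

\emph{Step 4: the tail of the cost.} The event $E=\{\Cost>t\}$ is determined by the truncated transcript, and outside $E$ the truncation changes nothing. Hence
\[ d^2\le d_t^2+\PP_0(E)+\PP_\delta(E),\qquad \sqrt{\PP_\delta(E)}\le\sqrt{\PP_0(E)}+d_t. \]
It follows that $d^2\le3d_t^2+3\PP_0(E)$. By \eqref{eq:far} and \eqref{eq:near},
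\[ \PP_0(\Cost>t)\ge\delta^2\Big(\frac1{300\,\varepsilon^2}-\kappa Q^{-1/2}\Big). \]
If $\kappa>Q^{1/2}/(600\varepsilon^2)$, the claim follows, because $Q^{1/2}\ge J_0^2/8\ge J\log N/32$ and $N\varepsilon^2/J\le N$. Otherwise, letting $\delta$ run through \eqref{eq:range} gives
\[ \PP_0(\Cost>t)\ge\frac{J_0}{384\cdot600\,\varepsilon^2\,t}\qquad\text{for all }t\in\Big[\frac{J_0}{96\,\varepsilon^2},\ \frac N{6144}\Big]. \]
Integrating over $t$ shows that $\kappa$ is at least a constant times $J_0\varepsilon^{-2}\log(N\varepsilon^2/(64J_0))$. Since $N\varepsilon^2\ge128J$, this has the required order. Some data set has expected cost at least $\kappa$, which completes the proof.
\end{proof}

\section{Proofs of Theorems 3 and 4}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
For the levels \eqref{eq:grad} we have $\EE Y_L=\pi_NG$. We apply Lemma~\ref{lem:mlmc} with $y=G(\theta_*)$. Let $\theta^{(\ell)}$ be the draw at level $\ell$. By Assumption~\ref{as:curv} and the independence of $S'$,
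\begin{equation}\label{eq:graderr}
4^\ell e_\ell^2\le A+A\,4^\ell\big(\EE R(\theta^{(\ell)})+J_*/N\big).
\end{equation}
Put $\Lambda_*(\beta)=-\log\int e^{-\beta R}\rd\pi$. This function is nonnegative and nondecreasing, and $\Lambda_*(N)=J_*$.

Fix $\ell<L$, and put $\beta=4^\ell/(2A)$ and $R_S=H_S-H_S(\theta_*)$. Apply the bound $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, to $x=(h_n(\theta)-h_n(\theta_*))/(2A)$. By Assumption~\ref{as:curv},
\[ \EE e^{-\beta R_S(\theta)}\le\exp\Big(-\frac{\beta R(\theta)}2+\frac{\beta J_*}{2N}\Big). \]
With $Z=\int e^{-\beta R_S}\rd\pi$, it follows that
\[ \EE\big[Ze^{\beta R(\theta^{(\ell)})/4}\big]\le\exp\Big(-\Lambda_*(\beta/4)+\frac{\beta J_*}{2N}\Big). \]
Jensen's inequality under $\pi_\beta$ gives $\EE\log Z\ge-\Lambda_*(\beta)$. Taking logarithms above and using Jensen's inequality once more, we obtain
\[ \frac\beta4\,\EE R(\theta^{(\ell)})\le\Lambda_*(\beta)-\Lambda_*(\beta/4)+\frac{\beta J_*}{2N}. \]
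The differences of $\Lambda_*$ telescope over $\ell$, and the values of $\beta$ sum to at most $2N/3$. Therefore $\sum_{\ell<L}4^\ell\,\EE R(\theta^{(\ell)})\le12AJ_*$. At the top level, $\pi_NH\le F$ gives $4^L\pi_NR\le4J_*$. Since $\sum_{\ell\le L}4^\ell\le16N/3$, summing \eqref{eq:graderr} yields $\sum_\ell4^\ell e_\ell^2\le CA^2(J_*+K)$, as required.

For the last assertion, let $\theta$ be uniform on $\{\pm1\}$, let $x=(y,y')\in\{\pm1\}^2$, and let $p_\eta(x|\theta)\propto e^{\theta(y+\eta y')}$. At $\eta=0$, if all $y'_n=1$, then $\nabla_\eta F=-\tanh(\sum_ny_n)$. Take such a data set with $\sum_ny_n=0$, and let $\kappa$ be the expected cost on it. Some index with $y_n=-1$ is read with probability at most $2\kappa/N$. Flipping this $y_n$ changes the gradient by $\tanh2$, and changes the law of the transcript by at most $2\kappa/N$ in total variation. Lemma~\ref{lem:hell} now gives $\kappa=\Omega(N)$.
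\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:well}]
In this proof, norms include the randomness of the data. For a set $S$ of $m$ distinct indices, put $\rho(S)=\log(p_0(x_S)/p(x_S))$. Then
\begin{equation}\label{eq:split}
f(S)=-\frac1m\sum_{n\in S}\log p_0(x_n)+\frac{\rho(S)}m.
\end{equation}
Since $\EE e^{-\rho(S)}\le1$, we have $\|(-\rho(S))_+\|\le1$. Let $\psi(x)$ be the average of $\log(p_0(x)/p(x|\theta))$ under $\pi$ conditioned on $\mathcal B(v)$. Its mean lies in $[0,v]$, and its second moment is at most $v$. By Jensen's inequality,
\[ \rho(S)\le-\log\pi(\mathcal B(v))+\sum_{n\in S}\psi(x_n). \]
The sum has norm at most $mv+\sqrt{mv}\le(1+3mv)/2$. Optimizing over $v$ gives
\begin{equation}\label{eq:rho}
\|\rho(S)\|\le2r(m).
\end{equation}

\emph{Part (a).} Let $m_\ell=\min\{2^\ell M,N\}$, and stop at the first $\ell$ with $m_\ell=N$. For each $\ell$, independently, draw a uniformly random ordered sample $S_\ell$ of size $m_\ell$ without replacement. For $\ell\ge1$, let $\Delta_\ell$ be $f(S_\ell)$ minus the average of $f$ over all cyclic windows of length $m_{\ell-1}$ in $S_\ell$. When $m_\ell=2m_{\ell-1}$, the two halves may be used instead. This is the coupling used by \citet{ishikawa2021}, applied to the data in place of the importance samples. The estimator is
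\[ f(S_0)+\sum_{\ell\ge1}\frac{I_\ell}{\omega_\ell}\Delta_\ell,\qquad\omega_\ell=Mm_\ell^{\gamma-3/2}\le1, \]
with independent $I_\ell\sim\text{Bernoulli}(\omega_\ell)$. Each window is a uniformly random subset, so the means given the data telescope to $F$.

Every point of $S_\ell$ lies in equally many windows. The first term of \eqref{eq:split} therefore cancels in $\Delta_\ell$, and \eqref{eq:rho} gives $\|\Delta_\ell\|\le6am_\ell^{\gamma-1}$. Put $\Sigma=\sum_{\ell\ge1}m_\ell^{\gamma-1/2}$, which is $O(M^{\gamma-1/2})$ because $\gamma<1/2$. The expected cost is at most $M(1+\Sigma)$. By \eqref{eq:split} and \eqref{eq:rho}, the averaged variance is at most
\[ \frac{(\sigma_0+2aM^{\gamma-1/2})^2}{M}+\sum_{\ell\ge1}\frac{\|\Delta_\ell\|^2}{\omega_\ell}\le\frac{(\sigma_0+2aM^{\gamma-1/2})^2+36a^2\Sigma}{M}. \]

\emph{Part (b).} Constants may depend on $\gamma$. For $j\ge1$, put
\[ \delta_j=(2^{1-\gamma}-1)\,2^{-j(1-\gamma)},\qquad k_j=\lceil2^{j\gamma}\rceil. \]
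A data point is a triple $(j,u,y)$. Under the reference measure, the class $j$ has probability $\delta_j$, the input $u$ is uniform on $\mathbb F_2^{2k_j}$, and $y$ is an independent fair bit. The model has one parameter value $0$, with density $1$ and prior mass $1/2$. It also has the values $(j,w)$ for $w\in\mathbb F_2^{2k_j}$, each with prior mass $2^{-j-1-2k_j}$. The density of $(j,w)$ is $2\cdot\mathbf 1\{y=w\cdot u\}$ on class $j$ and $1$ elsewhere.

Every member of the model has $\sigma_0\le1$. If the true value is $0$, then $r(m)\le1+\log2$. If it is $(j,w)$, then $0\in\mathcal B(\delta_j)$ and $(j,w)\in\mathcal B(v)$ for all $v$, so
\[ r(m)\le1+\min\{m\delta_j+\log2,\ (j+1+2k_j)\log2\}\le am^\gamma. \]
Here the first term is used for $m\le2^j$ and the second for $m>2^j$.

Let $\PP_0$ be the law of the data under the value $0$, and let $\PP_j$ be the mixture of the laws under $(j,w)$ with $w$ uniform. By \eqref{eq:split} and \eqref{eq:rho}, $F$ has a bounded second moment under these laws, and
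\[ |\EE_0F|\le2aN^{\gamma-1},\qquad|\EE_jF+\delta_j\log2|\le2aN^{\gamma-1}. \]
The two means differ by at least $\delta_j/2$ whenever $2^j\le c_1N$, for a small constant $c_1>0$. The estimator has bounded total variance under both laws. By Lemma~\ref{lem:hell}, the squared Hellinger distance between its transcripts is at least $c_2\delta_j^2$.

Among the first $2^j$ values of the sequence being read, the expected number in class $j$ is at most $k_j/2$. By Chernoff's bound, more than $k_j$ fall in that class with probability at most $e^{-k_j/6}$. The first $k_j$ inputs of class $j$ are linearly dependent with probability at most $2^{-k_j}$. Outside these two events, the first $2^j$ labels are independent fair bits under $\PP_j$, as they are under $\PP_0$. The total variation distance between the transcripts is therefore at most $\PP_0(\Cost>2^j)+2e^{-k_j/6}$.

It follows that $\PP_0(\Cost>2^j)\ge c_3\delta_j^2$ for all $j$ between a constant $j_0$ and $\log_2(c_1N)$. Hence
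\[ \EE_0\Cost\ge\sum_{j\ge1}2^{j-1}\PP_0(\Cost>2^j)\ge c_4\sum_{j_0\le j\le\log_2(c_1N)}2^{j(2\gamma-1)}. \]
For large $N$, the last sum has order $\log N$ if $\gamma=1/2$ and order $N^{2\gamma-1}$ if $\gamma>1/2$.
\end{proof}

\end{document}
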